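\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\xb}{x_{b/p}}
\newcommand{\yb}{y_{b/p}}
\newcommand{\pb}{\psi_{b/p}}
\newcommand{\D}{\mathcal{D}}

\title{A Short Stability Proof for Observer Based Path Following\\ of Underactuated Marine Vessels in Constant Ocean Currents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Belleter, Maghenem, Paliotta and Pettersen on following a curved path in a constant unknown ocean current. As in their work, the reference data are smooth and bounded, the observer is suitably initialised, and the yaw controller is assumed to stay away from its singularity. One change of variable removes the yaw rate from the sway dynamics. Elementary differential inequalities then show that the errors are globally asymptotically and locally exponentially stable, and that the sway velocity and the inputs are bounded. The controller is unchanged. The proof allows any positive look-ahead parameter and doubles the admissible curvature. A circular path shows that the resulting curvature bound is sharp.
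\end{abstract}

\section{Introduction}
This paper is concerned with the stability analysis of line-of-sight guidance for vessels without sway actuation. On a curved path such a vessel has to keep turning, and turning drives the sway velocity. The sway velocity in turn enters the desired heading through the side-slip angle. The main task in the analysis is to show that the signals in this loop stay bounded.

Local approaches keep the vessel on the normal of a frame that moves along the path, and they apply in a tube around the path; see \cite{local}. Global approaches use the speed of the frame as a design variable \cite{lapierre}. Moe et al.\ \cite{moe} combined a global guidance law with the current observer of \cite{aguiar}. Belleter, Maghenem, Paliotta and Pettersen \cite{BMPP} modified this design so that it uses only known signals, and they included the sway dynamics in the analysis. Their Theorem~1 states that the errors are globally asymptotically stable (GAS) and locally exponentially stable (LES), with bounded sway velocity and inputs, provided that the yaw controller is nonsingular and
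\begin{equation}\label{eq:old}
\kappa_{\max}<\frac{Y_{\min}}{2X_{\max}},\qquad
\mu>\frac{8X_{\max}}{Y_{\min}-2X_{\max}\kappa_{\max}}.
\end{equation}
Here $\kappa_{\max}$ bounds the curvature, $\mu$ is the look-ahead parameter, and $X_{\max}$, $Y_{\min}$ bound the coefficients of the sway equation $\dot v_r=X(u_r)r+Y(u_r)v_r$.

The proof in \cite{BMPP} rests on three lemmas. One gives forward completeness. The other two bound $v_r$ near two manifolds, by inserting the full expression for the desired yaw rate into the sway equation and estimating it term by term. Barbalat's lemma and two applications of a cascade theorem follow. The same three-lemma scheme is used in the later works \cite{eek,matous} on formations, and we know of no simpler proof of the theorem. For the different controller in \cite{eek} the curvature bound is already $Y_{\min}/X_{\max}$, but a lower bound on $\mu$ remains. Bounded sway under a curvature condition was also shown in \cite{jordan}, for another controller and closed paths.

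We do not insert the desired yaw rate into the sway equation at all. If $\pb$ is the heading relative to the path tangent, then the yaw rate cancels from the derivative of
\[
z=v_r-X(u_r)\pb .
\]
Moreover, $\pb$ differs from the heading error by two arctangents, hence by less than $\pi$. The sway estimate therefore needs no derivative of the guidance law. One scalar inequality replaces the three lemmas, and neither Barbalat's lemma nor a cascade theorem is used. In place of \eqref{eq:old} we need only $X_{\max}\kappa_{\max}<Y_{\min}$ and $\mu>0$.

Removing an input from the internal dynamics by a change of coordinates is the standard normal form idea \cite{isidori}. For the stabilisation of vessels, coordinates that combine position and sway velocity appear in \cite{mazenc}, and the zero-sideslip point of \cite{PK} also cancels the term $X(u_r)r$. The cross term in our Lyapunov function for the yaw errors is a textbook device, and the function used for the position errors is that of \cite{BMPP}. Our contribution is the use of $z$ for this closed loop and the proof that results.

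Sections~\ref{sec:model}--\ref{sec:ctrl} recall the model, the problem and the design of \cite{BMPP} in compact notation. The theorem is proved in Section~\ref{sec:cl} from two lemmas, whose proofs are in the Appendix. Section~\ref{sec:case} treats the circular path and Section~\ref{sec:concl} concludes. Equation numbers quoted from \cite{BMPP} refer to its arXiv version.

\section{Vehicle Model}\label{sec:model}
Let $q=[x,y]^T$ be the position of the pivot point, $\psi\in\mathbb R$ the heading, $u_r$ and $v_r$ the relative surge and sway velocities, and $r$ the yaw rate. With $R(\cdot)$ the planar rotation matrix and $V_c=[V_x,V_y]^T$ the current, the model is
\begin{subequations}\label{eq:model}
\begin{align}
\dot q&=R(\psi)[u_r,v_r]^T+V_c,\qquad \dot\psi=r,\label{eq:kin}\\
\dot u_r&=F_{u_r}(v_r,r)-\tfrac{d_{11}}{m_{11}}u_r+\tau_u,\\
\dot v_r&=X(u_r)r+Y(u_r)v_r,\label{eq:sway}\\
\dot r&=F_r(u_r,v_r,r)+\tau_r .
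\end{align}
\end{subequations}
We use only that $X$ and $Y$ are affine, that $F_{u_r}$ and $F_r$ are polynomials, and that $d_{11}/m_{11}\ge0$. The desired surge velocity is $u_{rd}(t)$, and $u_{td}\triangleq\sqrt{u_{rd}^2+v_r^2}$.

\begin{assumption}\label{as:1}
The current is constant and $|V_c|\le V_{\max}$, where $V_{\max}>0$.
\end{assumption}
\begin{assumption}\label{as:2}
For all $t$, $Y(u_{rd}(t))\le-Y_{\min}<0$ and $|X(u_{rd}(t))|\le X_{\max}$.
\end{assumption}
\begin{assumption}\label{as:3}
For all $t$, $u_{rd}(t)>2V_{\max}$.
\end{assumption}

\section{Problem definition}
The path $q_p(\theta)$, $\theta\in\mathbb R$, is parametrised by arc length. Let $\gamma(\theta)\in\mathbb R$ be its tangent angle, $\kappa=\gamma'$ its curvature, and $\kappa_{\max}\triangleq\sup|\kappa|$. The position and heading of the vessel in the path-tangential frame are
\[
p=[\xb,\yb]^T\triangleq R(\gamma(\theta))^T\big(q-q_p(\theta)\big),\qquad \pb\triangleq\psi-\gamma(\theta).
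\]
The goal is to drive $p$ to zero with bounded sway velocity and bounded inputs.

\begin{assumption}\label{as:4}
The reference data $u_{rd}$, $\dot u_{rd}$, $\ddot u_{rd}$, $\kappa$, $\kappa'$ are continuous and bounded.
\end{assumption}

\begin{remark}
Assumption~\ref{as:4} is used in \cite{BMPP} without being listed. Bounds on $u_{rd}$, $\dot u_{rd}$ and $\kappa$ are invoked in the proof of Lemma~1 there. The signals $\ddot u_{rd}$ and $\kappa'$ are fed forward in the yaw controller \cite[Eq.~(42)]{BMPP}. We need bounds on these two only to bound $\tau_r$, where they cannot be omitted in general; see Remark~\ref{rem:tau}.
\end{remark}

\section{Path Parametrisation}
Let $\hat V_c$ be the estimate of the current, $\tilde V_c\triangleq V_c-\hat V_c$, and $[\hat V_T,\hat V_N]^T\triangleq R(\gamma)^T\hat V_c$. In terms of the body velocities, the update law \cite[Eq.~(33)]{BMPP} reads
\begin{equation}\label{eq:theta}
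\dot\theta=u_r\cos\pb-v_r\sin\pb+\frac{k_\delta\xb}{\sqrt{1+\xb^2}}+\hat V_T,\qquad k_\delta>0 .
\end{equation}
Differentiating $p$ gives
\begin{equation}\label{eq:p}
\dot p=f+\kappa\dot\theta\begin{bmatrix}\yb\\-\xb\end{bmatrix}+R(\gamma)^T\tilde V_c,
\qquad
f=\begin{bmatrix}f_1\\f_2\end{bmatrix}\triangleq
\begin{bmatrix}-k_\delta\xb/\sqrt{1+\xb^2}\\ u_r\sin\pb+v_r\cos\pb+\hat V_N\end{bmatrix}.
\end{equation}

\section{Controllers, Observer, and Guidance}\label{sec:ctrl}

\subsection{Surge velocity control}
With $\tilde u\triangleq u_r-u_{rd}$ and $k_u>0$, the surge input is
\begin{equation}\label{eq:tauu}
\tau_u=-F_{u_r}(v_r,r)+\dot u_{rd}+\tfrac{d_{11}}{m_{11}}u_{rd}-k_u\tilde u .
\end{equation}
It gives $\dot{\tilde u}=-(k_u+d_{11}/m_{11})\tilde u$.

\subsection{Ocean current estimator}
Let $\tilde q\triangleq q-\hat q$, and let $L_i=\mathrm{diag}(k_{x_i},k_{y_i})$, $i=1,2$, have positive diagonal entries. The observer is
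\begin{equation}\label{eq:obs}
\dot{\hat q}=R(\psi)[u_r,v_r]^T+\hat V_c+L_1\tilde q,\qquad \dot{\hat V}_c=L_2\tilde q .
\end{equation}
Then $\dot{\tilde q}=-L_1\tilde q+\tilde V_c$ and $\dot{\tilde V}_c=-L_2\tilde q$. Hence $\tilde X_2\triangleq(\tilde q,\tilde V_c,\tilde u)$ solves an autonomous linear system with a Hurwitz matrix.

The guidance law is defined for $|\hat V_N|<u_{td}$. To ensure this, the observer is started in \cite{BMPP} from
\begin{equation}\label{eq:init}
\hat q(t_0)=q(t_0),\qquad \hat V_c(t_0)=0 .
\end{equation}
Each component of $\hat V_c$ is then the corresponding component of $V_c$ times the unit step response of a damped second-order system. Such a response is nonnegative and overshoots by less than $100\%$. So $|\hat V_c|\le2\rho V_{\max}$ for some $\rho\in(\frac12,1)$ that depends only on the gains, and by Assumption~\ref{as:3}
\begin{equation}\label{eq:rho}
|\hat V_N|\le\rho\,u_{td}\qquad\text{at all times}.
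\end{equation}
We use \eqref{eq:init} only through \eqref{eq:rho}. Since $\rho>\frac12$, this bound also holds for every sufficiently small $\tilde X_2(t_0)$.

\subsection{Guidance for global parametrisation}
The desired heading is $\psi_d=\gamma(\theta)-\phi$, where
\begin{equation}\label{eq:guid}
\phi\triangleq\arctan\frac{v_r}{u_{rd}}+\alpha,\qquad
\alpha\triangleq\arctan\frac{\yb+g}{\Delta},\qquad
\Delta\triangleq\sqrt{\mu+|p|^2},\quad\mu>0,
\end{equation}
and $g$ solves $u_{td}\,g/\sqrt{\Delta^2+(\yb+g)^2}=\hat V_N$. The heading error $\tilde\psi\triangleq\psi-\psi_d$ thus satisfies
\begin{equation}\label{eq:angle}
\pb=\tilde\psi-\phi,\qquad|\phi|<\pi .
\end{equation}

It is convenient to eliminate $g$. With $s\triangleq\yb/\Delta\in(-1,1)$, its equation becomes
\begin{equation}\label{eq:alpha}
\sin\alpha-s\cos\alpha=\hat V_N/u_{td}.
\end{equation}
The left side equals $\sqrt{1+s^2}\sin(\alpha-\arctan s)$. On $|\alpha|\le\pi/2$ it goes from $-1$ to $1$, and its modulus is at least one wherever $|\alpha-\arctan s|\ge\pi/2$. So \eqref{eq:alpha} has exactly one solution, given by the principal arcsine, and
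\begin{equation}\label{eq:Phi}
\phi=\Phi(s,u_{rd},v_r,\hat V_N)\triangleq\arctan\frac{v_r}{u_{rd}}+\arctan s+\arcsin\frac{\hat V_N}{u_{td}\sqrt{1+s^2}} .
\end{equation}
We write $\Phi_s,\Phi_u,\Phi_v,\Phi_N$ for the four partial derivatives.

The yaw controller of \cite{BMPP} is built by differentiating and discarding the terms that contain the unknown $\tilde V_c$. For a function $h$ of $(t,q,\psi,u_r,v_r,\theta,\hat q,\hat V_c)$, let $\D h$ be its time derivative computed with $\hat V_c$ in place of $V_c$. The current enters only through $\dot q$, so
\begin{equation}\label{eq:D}
\dot h=\D h+(\partial_qh)\tilde V_c ,
\end{equation}
where $\partial_q$ is taken with the other listed variables fixed. Applying $\D$ to $\tilde\psi=\psi-\gamma+\phi$ gives $\D\tilde\psi=C_r(r-r_d)$, where
\begin{equation}\label{eq:rd}
C_r\triangleq1+X(u_r)\Phi_v,\qquad
r_d\triangleq\frac{1}{C_r}\Big[\kappa\dot\theta-\Phi_s\D s-\Phi_u\dot u_{rd}-\Phi_vY(u_r)v_r-\Phi_N\dot{\hat V}_N\Big].
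\end{equation}
By \eqref{eq:p}, \eqref{eq:obs} and the rotational symmetry of $\Delta$,
\begin{equation}\label{eq:Ds}
\D s=(\partial_ps)f-\kappa\dot\theta\,\frac{\xb}{\Delta},\qquad
\dot{\hat V}_N=[-\sin\gamma,\ \cos\gamma]L_2\tilde q-\kappa\dot\theta\,\hat V_T .
\end{equation}
With $\tilde r\triangleq r-r_d$ and $k_1,k_2>0$, the yaw input is
\begin{equation}\label{eq:taur}
\tau_r=-F_r(u_r,v_r,r)+\D r_d-k_1\tilde r-k_2C_r\tilde\psi .
\end{equation}
Since $r_d$ involves division by $C_r$, the following condition is imposed.

\begin{condition}\label{cond}
There is a constant $C_{\min}>0$ such that $C_r\ge C_{\min}$ along the solutions considered, for as long as they exist.
\end{condition}

\begin{remark}\label{rem:Cr}
This is Condition~1 of \cite{BMPP}. It is written there as $C_r>0$; the positive lower bound is stated in Remark~2 there and used in the proof of the theorem. The condition can often be checked in advance. With $m=\hat V_N/\sqrt{1+s^2}$, \eqref{eq:Phi} and the Cauchy--Schwarz inequality give
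\[
|\Phi_v|=\frac{\big|u_{rd}\sqrt{u_{td}^2-m^2}-v_rm\big|}{u_{td}^2\sqrt{u_{td}^2-m^2}}\le\frac1{\sqrt{u_{td}^2-m^2}} .
\]
So it suffices that $|X(u_r)|\le(1-C_{\min})(u_{rd}^2-|\hat V_c|^2)^{1/2}$ at all times. This test does not involve the position, heading, sway velocity or yaw rate.
\end{remark}

\begin{remark}
Equations \eqref{eq:rd}--\eqref{eq:taur} are Eqs.~(38)--(40) and (42) of \cite{BMPP} with the chain rule left unexpanded. The expanded formulas contain a few misprints. For example, the leading term $\kappa\dot\theta$ in (39) has a sign that does not agree with (37). We follow the rule by which the formulas are derived there, since it is this rule that yields the closed loop analysed in \cite{BMPP}.
\end{remark}

\section{Closed-Loop Analysis}\label{sec:cl}
The error state is $\tilde X\triangleq(p,\xi,\tilde X_2)$, where $\xi\triangleq(\tilde\psi,\tilde r)$. By \eqref{eq:D} and \eqref{eq:taur},
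\begin{equation}\label{eq:yaw}
\dot{\tilde\psi}=C_r\tilde r+(\partial_q\phi)\tilde V_c,\qquad
\dot{\tilde r}=-k_1\tilde r-k_2C_r\tilde\psi-(\partial_qr_d)\tilde V_c .
\end{equation}

Let Assumptions~\ref{as:1}--\ref{as:4} hold and fix $B>0$. Throughout this section and the Appendix we consider a solution on its maximal interval $[t_0,T)$ that satisfies Condition~\ref{cond}, the bound \eqref{eq:rho}, and
\begin{equation}\label{eq:B}
|\tilde X(t_0)|+|v_r(t_0)|\le B .
\end{equation}
The letters $K$ and $c$ denote positive constants that may change from line to line. They depend on $B$, $C_{\min}$, $\rho$, the model, the design parameters and the bounds in the assumptions, but not on $t_0$, $T$ or the solution. In this notation
\begin{equation}\label{eq:X2}
|\tilde X_2(t)|\le Ke^{-c(t-t_0)}|\tilde X_2(t_0)|,\qquad
|u_r|+|\dot u_r|+|\tilde q|+|\hat V_c|\le K .
\end{equation}

We first give one inequality for the yaw errors and one for the sway velocity. The theorem is then obtained by adding them.

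\begin{lemma}[Yaw errors]\label{lem:yaw}
We have $|r_d|\le Ku_{td}$. Moreover, there is a quadratic form $W(\xi)$ with $c|\xi|^2\le W\le K|\xi|^2$ such that
\begin{equation}\label{eq:W}
\dot W\le-cW+Ku_{td}^2|\tilde X_2|^2 .
\end{equation}
\end{lemma}

The proof, given in the Appendix, observes that the coefficients of $\tilde V_c$ in \eqref{eq:yaw} grow at most linearly in $v_r$, uniformly in $p$.

For the sway velocity, define $z\triangleq v_r-X(u_r)\pb$. Since $\dot\psi_{b/p}=r-\kappa\dot\theta$, equation \eqref{eq:sway} becomes
\begin{equation}\label{eq:z}
\dot z=Y(u_r)v_r+X(u_r)\kappa\dot\theta-X'\dot u_r\pb ,
\end{equation}
where $X'$ is the constant slope of $X$. The yaw rate no longer appears.

\begin{lemma}[Sway velocity]\label{lem:sway}
Suppose that
\begin{equation}\label{eq:curv}
\sigma\triangleq Y_{\min}-X_{\max}\kappa_{\max}>0 .
\end{equation}
Then $u_{td}^2\le K(1+\tilde\psi^2+z^2)$ and
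\begin{equation}\label{eq:z2}
\tfrac{d}{dt}z^2\le-\sigma z^2+K\big(1+\tilde\psi^2+|\tilde X_2|^2z^2\big).
\end{equation}
\end{lemma}

The reason is that $v_r$ enters $\dot\theta$ with a coefficient of modulus at most one, so the damping dominates in \eqref{eq:z}. The details are in the Appendix.

\begin{theorem}\label{thm}
Consider the vessel \eqref{eq:model} with the update law \eqref{eq:theta}, the controllers \eqref{eq:tauu} and \eqref{eq:taur}, and the observer \eqref{eq:obs}, for any positive gains and any $\mu>0$. Let Assumptions~\ref{as:1}--\ref{as:4}, Condition~\ref{cond} and the curvature bound \eqref{eq:curv} hold. Let the observer be initialised by \eqref{eq:init}, or in any other way such that \eqref{eq:rho} holds with a fixed $\rho<1$.

Then for every $B>0$ there are $K,c>0$ such that each of these solutions that satisfies \eqref{eq:B} exists for all $t\ge t_0$, and
\begin{equation}\label{eq:main}
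|\tilde X(t)|\le Ke^{-c(t-t_0)}|\tilde X(t_0)|,\qquad |v_r|+|r|+|\tau_u|+|\tau_r|\le K .
\end{equation}
In particular, the vessel follows the path, and $\tilde X=0$ is GAS and LES.
\end{theorem}

\begin{proof}
\emph{Sway velocity.} Let $S\triangleq1+NW+z^2$. Choose the constant $N\ge1$ so large that half of the term $-NcW$ from \eqref{eq:W} absorbs the term $K\tilde\psi^2$ in \eqref{eq:z2}. Since $u_{td}^2\le KS$, the two lemmas give
\[
\dot S\le\big(-c+K|\tilde X_2|^2\big)S+K .
\]
We have $S(t_0)\le K$ by \eqref{eq:angle} and \eqref{eq:B}. An integrating factor and \eqref{eq:X2} therefore yield
\[
S(t)\le\Big(S(t_0)+\frac Kc\Big)\exp\Big(K\int_{t_0}^{T}|\tilde X_2|^2\Big)\le K .
\]
Thus $u_{td}$, $v_r$, $\xi$ and $r=r_d+\tilde r$ are bounded by $K$ on $[t_0,T)$.

\emph{Yaw errors.} Now \eqref{eq:W} reads $\dot W\le-cW+K|\tilde X_2|^2$. Together with \eqref{eq:X2} this gives
\begin{equation}\label{eq:E}
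E(t)\triangleq|\xi(t)|+|\tilde X_2(t)|\le Ke^{-c(t-t_0)}|\tilde X(t_0)| .
\end{equation}

\emph{Position errors.} By \eqref{eq:guid}--\eqref{eq:alpha},
\begin{equation}\label{eq:f2}
f_2=u_{td}\sin(\tilde\psi-\alpha)+\tilde u\sin\pb+\hat V_N=-u_{td}\,s\cos\alpha+G,\qquad |G|\le u_{td}|\tilde\psi|+|\tilde u| .
\end{equation}
By \eqref{eq:alpha} and \eqref{eq:rho}, $1\le|\sin\alpha|+\cos\alpha\le\rho+2\cos\alpha$, so $u_{td}\cos\alpha\ge(1-\rho)V_{\max}$. The rotation term in \eqref{eq:p} is orthogonal to $p$, and $(1+\xb^2)^{1/2}\le K\Delta$. Hence
\begin{equation}\label{eq:pp}
\Delta\dot\Delta=\tfrac12\tfrac{d}{dt}|p|^2\le-c\,\frac{|p|^2}{\Delta}+K|p|E .
\end{equation}
This gives $\dot\Delta\le KE$, so $\Delta\le K$ by \eqref{eq:E}. Then \eqref{eq:pp} and Young's inequality give $\frac{d}{dt}|p|^2\le-c|p|^2+KE^2$. With \eqref{eq:E}, the first estimate in \eqref{eq:main} follows on $[t_0,T)$.

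\emph{Existence and inputs.} The rates $\dot q$, $\dot\psi$, $\dot\theta$ are bounded, and so are $u_r$, $v_r$, $r$, $\tilde q$, $\hat V_c$. If $T$ were finite, Condition~\ref{cond} and \eqref{eq:rho} would keep the solution in a compact subset of the domain $\{C_r>0,\ |\hat V_N|<u_{td}\}$ of the closed loop. This contradicts maximality, so $T=\infty$.

The input $\tau_u$ is bounded by \eqref{eq:tauu}. By \eqref{eq:rd} and \eqref{eq:Ds}, $r_d$ is a smooth function of
\[
(p,\ \pb,\ u_r,\ v_r,\ \tilde q,\ \hat V_c,\ \cos\gamma,\ \sin\gamma,\ \kappa,\ u_{rd},\ \dot u_{rd}).
\]
These arguments stay in a compact subset of its domain, and $\D$ of each of them is bounded, by the above and Assumption~\ref{as:4}. So $\D r_d$ and $\tau_r$ are bounded.

Finally, \eqref{eq:main} for a fixed $B$ gives stability and LES. Since $B$ is arbitrary, it also gives global attractivity.
\end{proof}

\begin{remark}
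The inequalities \eqref{eq:old} imply \eqref{eq:curv} and $\mu>0$, so Theorem~\ref{thm} contains Theorem~1 of \cite{BMPP}. The stability notions are understood as they are there. ``Global'' is subject to Condition~\ref{cond} and to the initialisation of the observer. The sway velocity is not part of the error state, and the constants may depend on a bound for its initial value.
\end{remark}

\section{Case Study}\label{sec:case}
We show on a circular path that \eqref{eq:curv} cannot be weakened. Let $V_c=0$ and let $u_{rd}$ be constant. Write $X=X(u_{rd})$ and $Y=Y(u_{rd})<0$, and take $X_{\max}=|X|$ and $Y_{\min}=|Y|$. Suppose that $0<|X|<u_{rd}$. This holds, for example, for diagonal mass and damping matrices with $m_{11}<m_{22}$, where $X=-(m_{11}/m_{22})u_{rd}$. Take any circle that violates \eqref{eq:curv}, and orient it so that $X\kappa\ge|Y|$.

Start from $\tilde X(t_0)=0$. Then $\tilde X_2\equiv0$, and Condition~\ref{cond} holds by Remark~\ref{rem:Cr}. Equation \eqref{eq:yaw} gives $\xi\equiv0$. By \eqref{eq:p} and \eqref{eq:f2}, $|p|$ does not increase, so $p\equiv0$. Therefore $\pb=-\arctan(v_r/u_{rd})$ and $\dot\theta=u_{td}$, and \eqref{eq:z} becomes
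\[
\frac{d}{dt}\Big(v_r+X\arctan\frac{v_r}{u_{rd}}\Big)=Yv_r+X\kappa u_{td}\ge|Y|\Big(\sqrt{u_{rd}^2+v_r^2}-v_r\Big).
\]
If $v_r$ were bounded, the solution would exist for all time and the right side would exceed a positive constant. The bounded quantity being differentiated would then tend to infinity, which is impossible. Hence $v_r$ is unbounded, even when $\kappa_{\max}=Y_{\min}/X_{\max}$.

For these vessels the threshold is thus exactly $Y_{\min}/X_{\max}$. In particular, the curvature bound in \eqref{eq:old}, which Lemma~2 of \cite{BMPP} states as necessary and sufficient, is only sufficient.

\begin{remark}\label{rem:tau}
Let $V_c=0$ and $\tilde X\equiv0$, now for a general path and speed profile satisfying \eqref{eq:curv} and Condition~\ref{cond}. Differentiating \eqref{eq:rd} shows that $C_r\tau_r$ equals $\kappa'u_{td}^2+\ddot u_{rd}v_r/u_{td}^2$ plus terms whose bounds do not involve $\kappa'$ or $\ddot u_{rd}$. A general bound on $\tau_r$ therefore requires bounds on these two signals.
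\end{remark}

\section{Conclusions}\label{sec:concl}
The path-following theorem of \cite{BMPP} has been proved by working with $v_r-X(u_r)\pb$ in place of the sway velocity. The dynamics of this variable do not contain the yaw rate, so only a linear growth bound on the desired yaw rate and its position gradient is needed. With the other hypotheses of \cite{BMPP} kept, including the nonsingularity of the yaw controller, the result holds for every $\mu>0$ and under the sharp bound $X_{\max}\kappa_{\max}<Y_{\min}$.

\begin{thebibliography}{99}
\bibitem{aguiar} A.P. Aguiar and A.M. Pascoal. Dynamic positioning and way-point tracking of underactuated AUVs in the presence of ocean currents. \emph{International Journal of Control}, 80, 2007.
\bibitem{BMPP} D.J.W. Belleter, M. Maghenem, C. Paliotta, and K.Y. Pettersen. Observer based path following for underactuated marine vessels in the presence of ocean currents: A global approach -- With proofs. arXiv:1810.06974, 2018.
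\bibitem{jordan} D.J.W. Belleter, C. Paliotta, M. Maggiore, and K.Y. Pettersen. Path following for underactuated marine vessels. In \emph{IFAC Symposium on Nonlinear Control Systems}, 2016.
\bibitem{eek} \AA. Eek, K.Y. Pettersen, E.-L.M. Ruud, and T.R. Krogstad. Formation path following control of underactuated USVs -- With proofs. arXiv:2011.05021, 2020.
\bibitem{isidori} A. Isidori. \emph{Nonlinear Control Systems}. Springer, third edition, 1995.
\bibitem{lapierre} L. Lapierre and D. Soetanto. Nonlinear path-following control of an AUV. \emph{Ocean Engineering}, 34, 2007.
\bibitem{local} M. Maghenem, D.J.W. Belleter, C. Paliotta, and K.Y. Pettersen. Observer based path following for underactuated marine vessels in the presence of ocean currents: A local approach -- With proofs. arXiv:1704.00573, 2017.
\bibitem{matous} J. Matou\v{s}, K.Y. Pettersen, and C. Paliotta. Formation path following control of underactuated AUVs -- With proofs. arXiv:2111.03455, 2021.
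\bibitem{mazenc} F. Mazenc, K.Y. Pettersen, and H. Nijmeijer. Global uniform asymptotic stabilization of an underactuated surface vessel. \emph{IEEE Transactions on Automatic Control}, 47, 2002.
\bibitem{moe} S. Moe, W. Caharija, K.Y. Pettersen, and I. Schj{\o}lberg. Path following of underactuated marine surface vessels in the presence of unknown ocean currents. In \emph{American Control Conference}, 2014.
\bibitem{PK} K.Y. Pettersen and M. Krsti\'c. Control of underactuated surface vessels---Part I: Stabilization in polar coordinates. arXiv:2611.28620, 2026.
\end{thebibliography}

\appendix
\section*{Appendix}

\subsection*{Proof of Lemma \ref{lem:yaw}}
Read the first term of \eqref{eq:Phi} as the polar angle of $(u_{rd},v_r)$. Then $\Phi$ is smooth near the compact set
\[
\{|s|\le1,\ u_{rd}\ge0,\ u_{td}=1,\ |\hat V_N|\le\rho\},
\]
and it is homogeneous of degree zero in $(u_{rd},v_r,\hat V_N)$. Its partial derivatives are homogeneous of nonpositive degree in these variables. By \eqref{eq:rho} and $u_{td}>2V_{\max}$, those of first and second order are therefore bounded along the solution. The functions $p/\Delta$ and $f_1$ of $p$ are bounded on $\mathbb R^2$, together with their first and second derivatives. The position $q$ enters only through $p$ and $\tilde q$, with $\partial_qp=R(\gamma)^T$ and $\partial_q\tilde q=I$.

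Say that $h$ has \emph{growth $j$} if $|h|+|\partial_qh|\le Ku_{td}^{\,j}$ along the solution. Growths add under multiplication, and growth $0$ implies growth $1$. By the preceding paragraph, \eqref{eq:X2} and Condition~\ref{cond}, the functions
\[
\phi,\quad\Phi_s,\quad\Phi_u,\quad\Phi_v,\quad\Phi_N,\quad C_r,\quad 1/C_r,\quad \xb/\Delta,\quad\partial_ps,\quad f_1,\quad\tilde q
\]
have growth $0$, as does every bounded signal that does not depend on $q$. By \eqref{eq:theta} and \eqref{eq:p}, the functions $v_r$, $\dot\theta$ and $f$ have growth $1$. Each term in \eqref{eq:Ds}, and then each term in \eqref{eq:rd}, contains at most one factor of growth $1$. So $r_d$ has growth $1$, and we have shown that
\begin{equation}\label{eq:growth}
C_r+|\partial_q\phi|\le K,\qquad|r_d|+|\partial_qr_d|\le Ku_{td}.
\end{equation}

Let $W\triangleq k_2\tilde\psi^2+2\varepsilon\tilde\psi\tilde r+\tilde r^2$. The terms of \eqref{eq:yaw} without $\tilde V_c$ contribute to $\dot W$ the amount
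\[
-2(k_1-\varepsilon C_r)\tilde r^2-2\varepsilon k_1\tilde\psi\tilde r-2\varepsilon k_2C_r\tilde\psi^2
\le-(k_1-2\varepsilon C_r)\tilde r^2-\varepsilon(2k_2C_r-\varepsilon k_1)\tilde\psi^2 .
\]
Since $C_{\min}\le C_r\le K$, a small constant $\varepsilon>0$ makes $W$ positive definite and the right side at most $-c|\xi|^2$. By \eqref{eq:growth} the remaining terms contribute at most $K|\xi|\,u_{td}|\tilde X_2|$. Young's inequality gives \eqref{eq:W}. \hfill$\blacksquare$

\subsection*{Proof of Lemma \ref{lem:sway}}
By \eqref{eq:angle} and \eqref{eq:X2},
\begin{equation}\label{eq:vz}
|\pb|+|v_r-z|\le K(1+|\tilde\psi|),
\end{equation}
which gives the bound on $u_{td}^2$. By \eqref{eq:theta}, $|\dot\theta+v_r\sin\pb|\le K$. Put $b\triangleq Y(u_r)-X(u_r)\kappa\sin\pb$, so that $|b|\le K$. Then \eqref{eq:z} and \eqref{eq:vz} give
\[
|\dot z-bz|\le K(1+|\tilde\psi|).
\]
Since $X$ and $Y$ are affine, Assumption~\ref{as:2} gives $b\le-\sigma+K|\tilde u|$. Therefore
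\[
\tfrac{d}{dt}z^2\le-2\sigma z^2+K|z|\big(1+|\tilde\psi|+|\tilde X_2||z|\big),
\]
and Young's inequality gives \eqref{eq:z2}. \hfill$\blacksquare$

\end{document}
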